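# Dendritic trafficking: uneven translation and the limits of slow growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synaptic scaling and dendritic growth both steer a neuron's activity towards a target. In the trafficking model of Aljaberi, O'Leary and Forni, weak scaling and slow growth select a single dendritic length. We determine how far this conclusion extends when the translation rates of the $n$ compartments differ by a relative amount $\varepsilon$. Let $\gamma$ be an explicit bound on the static gain of the scaling loop. For forward-biased transport and a growth law that is concave on positive errors, the equilibrium is unique whenever $\varepsilon$ is below a constant multiple of $n^{-2/3}+1/\gamma$. This is sharp up to the constant. A constant factor above it, for large $n$ and $\gamma$, we construct neurons with the original transport and membrane constants that have at least a constant times $n$ equilibria. These equilibria are locally exponentially stable under slow scaling and slow growth, although scaling alone has exactly one equilibrium at every length.

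## I. INTRODUCTION

A neuron holds its average activity near a set point by adjusting how many ion channels it makes and how far its dendrites extend. The first mechanism, synaptic scaling [1], relies on mRNA that travels from the soma along crowded microtubules and is translated locally. The second, structural plasticity, changes the track on which this cargo moves. Growth therefore alters where the cargo sits as well as how much of it there is.

Aljaberi, O'Leary and Forni [2] combined the two mechanisms in one closed loop. Their Theorem IV.1 asserts a globally exponentially stable equilibrium when the scaling gain $k_u$ is below some $\bar k_u$ and growth is slow enough. Two features of the proof invite improvement. Its inequalities force $k_u=O(\omega_u)$, where $\omega_u$ is the small leak of the integral controller. Also, the model gives each compartment its own translation rate, but the argument that longer dendrites are more active uses a common rate. Unequal rates are natural: in [3], a local perturbation is simulated by doubling some of them. That work and the earlier [4] treat a fixed morphology.

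We show that the two features are linked. With $n$ compartments, uniqueness survives at every gain if the translation rates agree to within a small multiple of $n^{-2/3}$. Beyond this tolerance a restriction $k_u=O(\omega_u)$ is in general unavoidable, however slowly the dendrite grows. When it is violated, the number of stable lengths can be linear in $n$.

The transport equations are a mean-field exclusion process with detachment. Zarai, Margaliot and Tuller [5] proved contraction and monotonicity for such equations in open loop. Parmeggiani, Franosch and Frey [6] described their continuum profiles, including the domain wall and the boundary-independent phase on which our example rests. The exponent $2/3$ has the same origin as in slow passage through a fold [7]. Bistable lengths are known for microtubules with limited resources [8], and hysteresis is known for growing networks with recurrent excitation [9]. The contributions here are the sensitivity bound, uniform in production rate and length, and the matching construction in a single neuron.

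Sections II and III recall the model and reduce its equilibria to a scalar equation. Section IV states the two theorems and discusses them. Proofs are in the appendix.

## II. SYNAPTIC SCALING

### A. Cargo transport

Let $m_0$ be the cargo in the soma and $m_1,\dots,m_n$ the cargo in compartments of capacity $c$. With $\rho_i=m_i/c$ and production rate $u$, the transport model of [2] is

$$\dot m_0=u-J_0-\omega_m m_0,\qquad \dot m_i=J_{i-1}-J_i-\omega_m m_i, \tag{1}$$

where $J_0=m_0(c-m_1)$, $J_n=0$, and

$$J_i=v_f\rho_i(1-\rho_{i+1})-v_b\rho_{i+1}(1-\rho_i),\qquad 1\le i<n.$$

For constant $u,c>0$, system (1) has a unique steady state $m(u,c)$ with $m_0\ge0$ and $0\le m_i\le c$ (Appendix, Part 1).

### B. Translation and regulation

Channels $g_i$ are translated at rates $s_i$. Their average sets the calcium level through a static map $h$, and the deviation from the target $T$ drives production:

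$$\dot g_i=s_im_i-\omega_g g_i,\qquad e=T-h\Big(\frac1n\sum_{i=1}^n g_i\Big),\qquad \dot u=k_ue-\omega_u u. \tag{2}$$

We write $K=k_u/\omega_u$ and

$$G(u,c)=\frac1{n\omega_g}\sum_{i=1}^n s_im_i(u,c).$$

## III. GROWTH DYNAMICS AND ITS EQUILIBRIA

The dendritic length responds to the same error:

$$\tau\dot L=\phi(e)-\omega_LL,\qquad c=L/n. \tag{3}$$

**Assumption 1.** The gain $k_u$ and all degradation rates are positive, $v_f>v_b>0$, and the $s_i$ are nonnegative and not all zero. The map $h$ is $C^1$ and nondecreasing on $[0,\infty)$, with $0<\bar h:=\sup h'<\infty$ and $T>h(0)$. The map $\phi$ is $C^1$, satisfies $\phi(0)=0$ and $\phi'>0$, and is concave on $[0,\infty)$.

The functions and constants in Table I, taken from the simulations of [2], meet these requirements. We consider only physical equilibria, those with $L>0$, $m_0\ge0$ and $0\le m_i\le c$. "Stable" always means locally exponentially stable.

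**TABLE I**

| Component | Values |
|---|---|
| Transport | $v_f=1$, $v_b=0.5$ |
| Degradation | $\omega_m=\omega_g=\omega_L=0.1$ |
| Calcium | $T=0.5$, $h(g)=1/(1+\exp(-V))$, $V=(20g-12.5)/(g+0.25)$ |
| Growth | $\phi(e)=\tanh(e/(2\eta))$, with $\eta>0$ left free |

Let $\bar L=\sup\phi/\omega_L\in(0,\infty]$. At an equilibrium of length $L$ the error is $\psi(L):=\phi^{-1}(\omega_LL)$ and the production is $K\psi(L)$. Equilibria therefore correspond one-to-one to the roots in $(0,\bar L)$ of

$$\Theta(L):=\psi(L)+h\big(G(K\psi(L),L/n)\big)=T. \tag{4}$$

They do not depend on $\tau$.

**Proposition 1.** Under Assumption 1, set

$$k_0=\frac{n\,\omega_m^2\omega_g^2}{\bar h\,s_{\max}(\omega_m+\omega_g)}.$$

(a) For each frozen $L>0$, the loop (1)–(2) has exactly one equilibrium. It is stable if $k_u<k_0$.

(b) Let $r(L)$ be its error. The right-hand side of the reduced system $\dot L=\phi(r(L))-\omega_LL$ has the sign of $T-\Theta(L)$ for $L<\bar L$, and is negative for $L\ge\bar L$.

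(c) If $k_u<k_0$, a root of (4) with $\Theta'>0$ gives a stable equilibrium of (1)–(3) for all sufficiently large $\tau$.

## IV. ONE STABLE LENGTH OR MANY

Define the translation contrast and the loop gain by

$$\varepsilon=1-\frac{s_{\min}}{s_{\max}},\qquad \gamma=\frac{K\,\bar h\,s_{\max}}{n\,\omega_m\omega_g\,(1+n\omega_m/\bar L)}. \tag{5}$$

By (7) and (8) below, $\gamma$ bounds the static gain $Kh'\partial_uG$ of the scaling loop at every length below $\bar L$.

**Theorem 1.** Under Assumption 1 there is $\kappa>0$, depending only on $v_b/v_f$, with the following property. Suppose that $n\le2$, or that

$$\varepsilon<\frac1\gamma+(1-\varepsilon)\,\kappa\,n^{-2/3}. \tag{6}$$

Then (1)–(3) has exactly one equilibrium, and its length attracts every solution of the reduced system with $L(0)>0$. This equilibrium is stable if $k_u<k_0$ and $\tau$ is sufficiently large.

The main result shows that neither term in (6) can be improved by more than a constant factor.

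**Theorem 2.** There are absolute constants $\kappa_*>0$ and $C_*\ge4$ with the following property. Let $C_*n^{-2/3}\le\varepsilon_0\le1$. Take Table I with $\eta=\kappa_*\varepsilon_0$ and $K=n/\eta$. Then there are positive translation rates with

$$\varepsilon\le\varepsilon_0,\qquad \gamma\le C_*/\varepsilon_0,\qquad k_0\ge1/C_*,$$

for which (1)–(3) has at least $n/C_*$ equilibria with lengths in $[3,4]$, for every $\tau>0$. For every $k_u\in(0,k_0)$, with $\omega_u=k_u/K$, at least $n/C_*$ of them are stable when $\tau$ is sufficiently large.

Consider all neurons satisfying Assumption 1 with $v_b/v_f=1/2$, $n$ compartments and loop gain at most $\gamma$. By the two theorems, the largest contrast that guarantees uniqueness in this class lies within absolute constant factors of

$$\min\{1,\;n^{-2/3}+1/\gamma\}.$$

A first consequence is that *slow growth can lower the admissible gain by an unbounded factor*. Fix a neuron from Theorem 2 and let its leak $\omega_u$ vary. Scaling alone has one stable equilibrium at each length for all $k_u<k_0$, and $k_0$ does not depend on $\omega_u$. With growth, global stability fails at $k_u=(n/\eta)\omega_u$ for every $\tau$. Any threshold $\bar k_u$ in [2, Theorem IV.1] must therefore vanish at least linearly with the leak. This bounds the threshold without contradicting its existence.

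A second point is that *crowding turns small differences in translation into many stable lengths*. In the example, transport runs at its maximal current, so growth raises the total dendritic cargo by only $O(n^{-2/3})$. Meanwhile the edge of a jam at the tip retreats across a positive fraction of the compartments. Activity falls when the jam leaves a region of high translation and rises when it leaves a region of low translation. All the resulting equilibria have error $\psi(L)<\eta$, so calcium barely distinguishes them.

Finally, *three compartments are the fewest for which uniqueness can fail* under Assumption 1. The simulations in [2] use two. For $n=3$, take $h$ from Table I, $s_1=s_2=0$, $\phi(e)=e/\eta$ and $K=1/\eta$. At steady state, $\omega_mm_3=J_2\le v_f\rho_2$ and $\omega_mm_2\le J_1\le v_f$. Hence

$$0<m_3\le\min\{c,\;v_f^2/(\omega_m^2c)\}.$$

The second term of (4) is independent of $\eta$, exceeds $h(0)$, and tends to $h(0)$ as $L\to0$ and $L\to\infty$. For $T$ between $h(0)$ and its peak, (4) has at least three roots once $\eta$ is small.

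The same bound shows that concavity cannot be dropped from Theorem 1. It gives a point $(u,c)$ with $\partial_cG<0$. For any $K>0$, a growth law with $\phi(u/K)=3\omega_Lc$ that is steep enough there has $\Theta'(3c)<0$. The target $T=\Theta(3c)$ then has at least three equilibria, however small $\gamma$ is.

## V. CONCLUSIONS

For concave growth laws, the unevenness of translation that the model tolerates in the worst case is of order $n^{-2/3}+1/\gamma$. Below a small multiple of this quantity the length is unique. Above a large multiple there can be linearly many stable lengths, and no separation of timescales restores uniqueness.

The constants have not been optimized, and the translation profile in Theorem 2 is designed rather than typical. Global convergence in Theorem 1 is proved for the reduced system only. Random profiles and branched dendrites remain to be studied.

## APPENDIX: PROOFS

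Parts 1–3 prove Proposition 1 and Theorem 1. Parts 4 and 5 prove Theorem 2. We write

$$\omega=\omega_m,\qquad v=v_f-v_b,\qquad d=\frac{v_f+v_b}{v}>1,\qquad M=\sum_{i=1}^n m_i.$$

Unmarked sums run over $1,\dots,n$. Constants $C$ depend only on $d$ and may change from line to line. In Parts 4 and 5 they are absolute.

### Part 1: steady-state sensitivity and Proposition 1

The box $[0,u/\omega]\times[0,c]^n$ is forward invariant for (1) and contains every physical steady state. On it the Jacobian is $A-\omega I$, where $A$ is tridiagonal with nonnegative off-diagonal entries and zero column sums. As in [5], the flow contracts the $\ell^1$ norm, so there is exactly one steady state.

At this state $m_0>0$. If $m_i=c$ then $\dot m_i<0$, and at the first index with $m_i=0$ we would have $\dot m_i>0$. So $0<m_i<c$, and $m(u,c)$ is smooth by the implicit function theorem. The steady-state equations give

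$$J_i=\omega\sum_{l>i}m_l,\qquad \frac{\omega M}{u}=\frac{c-m_1}{\omega+c-m_1}\le\frac{c}{\omega+c}. \tag{7}$$

The matrix $P=\omega(\omega I-A)^{-1}=\omega\int_0^\infty \exp((A-\omega I)t)\,dt$, indexed by $0,\dots,n$, is nonnegative with unit column sums. Column $0$ of $P(\omega I-A)=\omega I$ gives, for $i\ge1$,

$$P_{i0}=\frac{\omega M}{u}P_{i1}\le P_{i1},\qquad u\,\partial_um_i=\frac u\omega P_{i0}=MP_{i1}\ge0. \tag{8}$$

Let $y=u\,\partial_um+c\,\partial_cm$, and let $\mathbf e_i$ be the coordinate vectors. In $(m,c)$, the flux $J_0$ is homogeneous of degree two and the other fluxes have degree zero. Differentiating the steady-state equation and using Euler's identity,

$$(\omega I-A)y=u\mathbf e_0+2J_0(\mathbf e_1-\mathbf e_0)-Am.$$

Since $u-\omega m_0=J_0=\omega M$, it follows that for $i\ge1$,

$$y_i=m_i+M(2P_{i1}-P_{i0})-\sum_lP_{il}m_l. \tag{9}$$

Put $p_l=P_{0l}$, so that $\sum_iP_{il}=1-p_l$. From (8) and (9),

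$$\sum (y_i)_-\le M,\qquad \sum|y_i|\le4M,\qquad \sum y_i\ge M\,\Xi, \tag{10}$$

where $(\cdot)_-$ is the negative part and

$$\Xi:=1-p_1+\frac1M\sum m_ip_i.$$

If $n\le2$, then $y_i\ge0$ for every $i\ge1$. For $n=1$ this is immediate. For $n=2$, (9) gives $y_i\ge m_i+m_2(P_{i1}-P_{i2})$. We then use $P_{22}\le1$ and $P_{12}\le P_{11}$, the latter because $(\omega+A_{12})P_{12}=A_{12}P_{11}$.

*Proof of Proposition 1.* Let $E(e,L)=e+h(G(Ke,L/n))$. By (8), $\partial_eE\ge1$, and $E\to h(0)$ as $e\to0$. So $E(r,L)=T$ has exactly one solution $r(L)>0$. Comparing it with $\Theta(L)=E(\psi(L),L)$ proves (b).

For the stability claim in (a), let $f$ be the impulse response from $u$ to $-e$ in the linearization. Since $\exp(At)$ is nonnegative with unit column sums,

$$0\le f(t)\le\frac{\bar hs_{\max}}n\int_0^t\exp\big(-\omega_g(t-t')-\omega t'\big)\,dt',\qquad \int_0^\infty tf(t)\,dt\le\frac1{k_0}.$$

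An eigenvalue $z$ with $\operatorname{Re}z\ge0$ would satisfy $z+\omega_u+k_u\hat f(z)=0$, where $\hat f$ is the Laplace transform. This is impossible for $k_u<k_0$, because

$$|z+\omega_u+k_u\hat f(0)|>|z|\ge k_u|\hat f(z)-\hat f(0)|.$$

For (c), the full Jacobian at $1/\tau=0$ has the stable spectrum of (a) and a simple zero eigenvalue. The derivative of this eigenvalue with respect to $1/\tau$ is the Schur complement

$$\phi'r'-\omega_L=-\phi'\,\Theta'/\partial_eE<0.\qquad∎$$

### Part 2: shape of the cargo profile

Set

$$\xi_i=2\rho_i-1\in(-1,1),\qquad q_i=1-4J_i/v,\qquad \nu=2\omega c/v.$$

At steady state, $q_n=1$ and

$$q_i-q_{i-1}=\nu(1+\xi_i)\quad(1\le i\le n),\qquad q_i=\xi_i\xi_{i+1}+d(\xi_{i+1}-\xi_i)\quad(1\le i<n). \tag{11}$$

The second identity can be rewritten as

$$\xi_{i+1}=\frac{d\xi_i+q_i}{d+\xi_i},\qquad \xi_{i+1}-\xi_i=\frac{q_i-\xi_i^2}{d+\xi_i}=\frac{q_i-\xi_{i+1}^2}{d-\xi_{i+1}}. \tag{12}$$

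If $\xi_{i+1}\ge\xi_i$, then $q_{i+1}>q_i\ge\xi_{i+1}^2$, and so $\xi_{i+2}>\xi_{i+1}$. Thus *the profile first decreases and then increases*, where either stretch may be empty. Its negative sites form an interval, and its total variation is at most $4$.

We also need a bound on the current:

$$q_i\ge-11(d\nu)^{2/3}\qquad(i\ge1). \tag{13}$$

As $q_i$ increases with $i$, it suffices to treat $q_1=-2a^2$ with $a>0$. By (11), $a<2d$. Let $k<n$ be the last index with $q_k\le-a^2$. Since the increments of $q$ are at most $2\nu$, we have $k>a^2/(2\nu)$.

Write $\xi_i=a\tan\vartheta_i$ with $|\vartheta_i|<\pi/2$. For $i\le k$ we have $\xi_{i+1}<\xi_i$ and $d(\xi_i-\xi_{i+1})\ge a^2+\xi_i\xi_{i+1}$. The last inequality reads

$$d\sin(\vartheta_i-\vartheta_{i+1})\ge a\cos(\vartheta_i-\vartheta_{i+1}).$$

Hence $\vartheta_i-\vartheta_{i+1}\ge\arctan(a/d)\ge a/(2d)$. The total decrease is less than $\pi$, so $a^3<4\pi d\nu$. This gives (13).

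### Part 3: the sensitivity bound and Theorem 1

We prove that for all $u,c>0$,

$$\Xi\ge\kappa\,n^{-2/3}. \tag{14}$$

Let $\sigma=\sum\rho_i\le n$. It suffices to show that $\Xi\ge1/(1+2\sigma)$ always, and that $\Xi\ge\sigma^{-2/3}/C$ once $\sigma$ exceeds a constant. For $\sigma\ge2$, (11) gives $2\nu(\sigma-\rho_1)=1-q_1\le2+2d$, so $\nu\sigma\le C$.

The off-diagonal entries of $A$ in columns $1,\dots,n$ are

$$A_{01}=m_0=\frac{\omega\sigma}{1-\rho_1},\qquad A_{i,i+1}=\frac{v(d+\xi_i)}{2c},\qquad A_{i+1,i}=\frac{v(d-\xi_{i+1})}{2c}.$$

Define $F_0=\nu\sigma(p_0-p_1)/(1-\rho_1)$ and, for $1\le i<n$,

$$F_i=(d+\xi_i)(p_i-p_{i+1}),\qquad \mu_i=\frac{d-\xi_{i+1}}{d+\xi_i}.$$

Set $F_n=\mu_n=0$. Row $0$ of $P(\omega I-A)=\omega I$ becomes

$$F_{i-1}=\nu p_i+\mu_iF_i\qquad(1\le i\le n). \tag{15}$$

In particular, every $F_i\ge0$.

*Case $\xi_1<0$.* The negative sites are $1,\dots,k$ for some $k$. So $\mu_i\ge1$ for $i<k$ and $\mu_i\le1$ for $i>k$. By (15), the quantity $\nu\sum_{l\le k}p_l$ and each $F_i$ with $i<k$ are at most

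$$F_0\le2\nu\sigma(1-p_1).$$

For $i\ge k$,

$$F_i\le\nu\sum_{l>k}p_l\le2\nu\sum\rho_lp_l.$$

Therefore $\sum p_i\le2\sigma\Xi$, and $F_i\le2\nu\sigma\Xi$ for all $i$.

Since $p_1\ge1-\Xi$, we get $\Xi\ge1/(1+2\sigma)$. For $\sigma\ge2$, the bound on $F_i$ gives $p_i\ge1-Ci\,\Xi$. Summing over $i\le\ell=\lceil\sigma^{1/3}\rceil$ yields $2\sigma\Xi\ge\ell-C\ell^2\Xi$. Hence $\Xi\ge\sigma^{-2/3}/C$.

*Case $\xi_1\ge0$.* Here $\Xi\ge1-p_1+p_1/(2\sigma)\ge1/(1+2\sigma)$.

For $\sigma\ge2$, (13) gives $q_i\ge-a^2$ for all $i\ge1$, with $a=C\sigma^{-1/3}$. Let $\ell=\lfloor1/(8a)\rfloor$, and take $\sigma$ large enough that $3\le2\ell+1\le\sigma$.

By (12), $\xi_i\ge0$ implies $\xi_{i+1}\ge-a^2$, while $-a\le\xi_i<0$ implies $\xi_{i+1}\ge\xi_i-4a^2$. By induction,

$$\xi_i\ge-4a^2(i-1)\ge-a\qquad(i\le2\ell+1).$$

So $\mu_i\le1+4a$ for $i\le2\ell$, and any product of distinct such factors is at most $3$.

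The differences $p_i-p_{i+1}$ are nonnegative and sum to at most $1$. Hence $F_k\le(d+1)/\ell$ for some $k\in(\ell,2\ell]$. Iterating (15) backwards from $k$,

$$F_i\le3(F_k+2\ell\nu)\le C/\ell\qquad(1\le i\le\ell).$$

Thus $p_i-p_{i+1}\le C_1/\ell$ for these $i$, with a constant $C_1\ge1$.

If $p_1\le1/2$, then $\Xi\ge1/2$. Otherwise $p_i\ge1/4$ and $\rho_i\ge1/4$ for all $i\le1+\ell/(4C_1)$, and

$$\Xi\ge\frac{\ell}{64C_1\sigma}\ge\sigma^{-2/3}/C.$$

This proves (14).

*Proof of Theorem 1.* Follow the curve $u=K\psi(L)$, $c=L/n$. Concavity of $\phi$ gives $\chi:=L\psi'/\psi\ge1$. By (8),

$$L\frac{dm_i}{dL}=y_i+(\chi-1)MP_{i1}\ge y_i. \tag{16}$$

For $n\le2$ this gives $\Theta'\ge\psi'>0$. In general, (10) and (14) give

$$\sum s_iy_i\ge s_{\min}\sum y_i-(s_{\max}-s_{\min})\sum(y_i)_-\ge-s_{\max}M\big(\varepsilon-(1-\varepsilon)\kappa n^{-2/3}\big).$$

Bounding $M$ by (7), with $c<\bar L/n$, we obtain

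$$L\Theta'(L)\ge\psi(L)\Big(1-\gamma\big[\varepsilon-(1-\varepsilon)\kappa n^{-2/3}\big]_+\Big),$$

which is positive under (6). Also $\Theta\to h(0)$ as $L\to0$, and $\Theta\to\infty$ as $L\to\bar L$. So (4) has exactly one root, and Proposition 1 gives the remaining claims. ∎

### Part 4: a jam that retreats as the dendrite grows

Take Table I with $K=n/\eta$, $L\in[3,4]$ and $n$ large. Then $d=3$ and

$$u=2n\operatorname{artanh}(L/10),\qquad \Omega:=n\nu=0.4L\in[1.2,1.6],\qquad M=\tfrac54(1-q_0).$$

Along this curve the cargo profile depends on neither $\eta$ nor the translation rates. We are therefore free to choose them afterwards.

*The total cargo is almost constant.* By (11) and (13), $q_0\ge-Cn^{-2/3}$. If $\xi_1<0$, then (7) and $uc\ge L^2/5$ would give $\omega M\ge uc/(2\omega+c)>1$, contradicting this bound. If every $\xi_i\ge0$, then $1-q_0\ge\Omega\ge1.2$, again a contradiction.

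The negative sites thus form a nonempty interval $(i_*,w]$ with $i_*\ge1$. By (11), $q_{i_*}<0$ and $i_*\nu\le q_{i_*}-q_0$. Hence

$$i_*\le Cn^{1/3},\qquad \tfrac54<M\le\tfrac54+Cn^{-2/3}. \tag{17}$$

By (10), (14) and (16), $M$ increases with $L$. Since $\chi\le2$, we also have $\sum|dm_i/dL|\le C$. By (7),

$$|dq_i/dL|\le C\qquad\text{for all }i. \tag{18}$$

*The edge $w$ moves a macroscopic distance.* Take any sequence $n\to\infty$ with $L_n\to L\in[3,4]$. The piecewise linear functions with values $q_i$ at $i/n$ are uniformly Lipschitz. Along a subsequence they converge uniformly to a function $Q$ with $Q(0)=0$ and $Q(1)=1$, and $w/n$ converges to some $x$.

By (12) and the total variation bound, $\sum_{i<n}|q_i-\xi_i^2|\le16$. So the step functions $|\xi_{\lceil nt\rceil}|$ converge to $\sqrt{Q(t)}$ in $L^1$. Passing to the limit in (11), with $i_*/n\to0$,

$$Q'=\Omega(1-\sqrt Q)\ \text{ on }(0,x),\qquad Q'=\Omega(1+\sqrt Q)\ \text{ on }(x,1).$$

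A solution of the first equation starting at $0$ cannot reach $1$ in finite time. So $z=Q(x)<1$, and

$$\Omega x=\int_0^z\frac{dt}{1-\sqrt t},\qquad \Omega(1-x)=\int_z^1\frac{dt}{1+\sqrt t}.$$

The sum of these integrals increases strictly with $z$. Thus $\Omega$ determines $z$, and $z$ increases with $\Omega$. The second identity then shows that $x=x(L)$ is uniquely determined, strictly increasing in $L$, and at least $1/6$. In particular, $w/n\to x(L)$ along the whole sequence.

Moreover $Q'\ge0.6$ while $Q\le1/4$, so $Q(1/7)>0.08$. As the sequence $L_n$ was arbitrary, for all large $n$,

$$q_i(L)\ge0.08\qquad(i\ge n/7,\ L\in[3,4]).$$

*The edge has bounded width.* For $i\ge n/7$, (12) now shows that $\xi_i\ge0$ implies $\xi_{i+1}>0$, and that $|\xi_i|\le1/5$ implies $\xi_{i+1}-\xi_i\ge0.01$.

Suppose $\xi_t(L)=0$ for some $t\ge n/7$. Then the profile is negative on $[n/7,t)$, and positive and increasing after $t$. Counting steps of size $0.01$ gives

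$$\xi_i<-\tfrac15\quad(n/7\le i\le t-21),\qquad \xi_i>\tfrac15\quad(i\ge t+21). \tag{19}$$

### Part 5: choice of the translation rates and Theorem 2

*Blocks.* Fix $\zeta\in(0,1]$ and an integer $b\ge42$, to be chosen below. The constants $C$ do not depend on them. Put $\Delta=x(3+\zeta)-x(3)>0$ and

$$t_0=\lceil n(x(3)+\Delta/3)\rceil,\qquad N=\lfloor n\Delta/(3b)\rfloor,\qquad t_k=t_0+kb.$$

Let $B_k=(t_{k-1},t_k]$ for $1\le k\le N$, and let $W$ be their union.

For large $n$ we have $\xi_{t_0}(3)\ge0$ and $\xi_{t_k}(3+\zeta)<0$ for $0\le k\le N$. Also, $\xi_{t_{k-1}}=0$ implies $\xi_{t_k}>0$. The intermediate value theorem therefore gives lengths

$$3\le L_0<L_1<\dots<L_N<3+\zeta\qquad\text{with}\qquad\xi_{t_k}(L_k)=0.$$

Fix $k\ge1$, and let $\delta$ denote the change of a quantity from $L_{k-1}$ to $L_k$. On $B_k$ we have $\xi_i(L_{k-1})>0\ge\xi_i(L_k)$, and each site is at distance at least $21$ from $t_{k-1}$ or $t_k$. By (19),

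$$\delta\xi_i\le-\tfrac15\qquad(i\in B_k). \tag{20}$$

Subtracting two copies of (11),

$$\delta q_i=\big(3+\xi_i(L_{k-1})\big)\,\delta\xi_{i+1}-\big(3-\xi_{i+1}(L_k)\big)\,\delta\xi_i.$$

With (18) and (19) this gives

$$|\delta\xi_{i+1}|\le\tfrac78|\delta\xi_i|+C\,\delta L\qquad(t_k+21\le i<n),$$

$$|\delta\xi_i|\le\tfrac78|\delta\xi_{i+1}|+C\,\delta L\qquad(t_0\le i<t_{k-1}-21).$$

Iterating away from $B_k$ in both directions, and using $|\delta\xi_i|\le2$,

$$\sum_{i\in W\setminus B_k}|\delta\xi_i|\le C(Nb\,\delta L+1). \tag{21}$$

*One control for each block.* For $\theta\in[-1,1]^N$, set $\hat s_i=1+\varepsilon_0\theta_k/2$ on $B_k$ and $\hat s_i=1$ outside $W$. Assume $\eta\le0.1$, and define

$$S(L)=\sum\hat s_im_i(L),\qquad H(L)=h^{-1}\big(\tfrac12-\psi(L)\big).$$

On $[3,4]$ we have $\psi=2\eta\operatorname{artanh}(L/10)<0.1$. Both $S$ and $H$ are smooth and lie between positive absolute constants, and $|H'|\le C\eta$. Put

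$$\lambda_0=S(L_0)/H(L_0),\qquad X_k=S(L_k)-\lambda_0H(L_k).$$

Each $X_k$ is continuous in $\theta$, and $X_0=0$.

Since $m_i=L(1+\xi_i)/(2n)$, we have $\delta m_i=L_{k-1}\,\delta\xi_i/(2n)+O(\delta L/n)$. By (20) and (21),

$$X_k=X_{k-1}-a_k\theta_k+R_k, \tag{22}$$

where $a_k$ does not depend on $\theta$ and

$$a_k=-\frac{\varepsilon_0L_{k-1}}{4n}\sum_{i\in B_k}\delta\xi_i\ \ge\ a:=\frac{3\varepsilon_0b}{20n},$$

$$|R_k|\le\delta M+C\eta\,\delta L+\frac{C\varepsilon_0}{n}(Nb\,\delta L+1).$$

The increments $\delta M$ are positive and sum to at most $Cn^{-2/3}$, by (17). The increments $\delta L$ sum to at most $\zeta$. For large $n$ we also have $Nb\ge n\Delta/4$. Hence, for every $\theta$,

$$\frac1{aN}\sum_{k=1}^N|R_k|\le C\Big(\zeta+\frac1b\Big)+\frac{C\,(n^{-2/3}+\eta)}{\varepsilon_0\Delta}.$$

Choose $\zeta$ and $b$ so that the first term is at most $1/96$. This fixes $\Delta$. Then choose $\kappa_*\le0.1$ small and $C_*$ large so that the second term is at most $1/96$. The hypothesis of the theorem forces $n\ge C_*^{3/2}$, so a large $C_*$ also meets every requirement that $n$ be large. We obtain

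$$\sum_{k=1}^N|R_k|\le aN/48. \tag{23}$$

*Alternating signs.* Let $\operatorname{sat}$ denote projection onto $[-1,1]$. By Brouwer's fixed point theorem, there is $\theta\in[-1,1]^N$ with

$$\theta_k=\operatorname{sat}\Big(\frac{X_{k-1}(\theta)-(-1)^ka/4}{a_k}\Big)\qquad(1\le k\le N).$$

Call step $k$ saturated if the argument lies outside $[-1,1]$, and set $Y_k=(|X_k|-a/4)_+$.

At an unsaturated step, (22) gives $X_k=(-1)^ka/4+R_k$. So $Y_k\le Y_{k-1}+|R_k|$.

At a saturated step, $|X_{k-1}|>a_k-a/4$ and $\theta_k=\operatorname{sign}X_{k-1}$. So $Y_{k-1}>a/2$, and

$$Y_k\le(Y_{k-1}-a_k)_++|R_k|\le Y_{k-1}-a/2+|R_k|.$$

Summing from $Y_0=0$ and using (23), at most $N/24$ steps are saturated. At most $N/12$ steps have $|R_k|\ge a/4$. At every other step, $X_k$ has sign $(-1)^k$. Thus at least $\lfloor N/2\rfloor-N/8\ge N/4$ indices $j$ satisfy

$$X_{2j-1}<0<X_{2j}.$$

*The equilibria.* By Sard's theorem, choose a regular value $\lambda\ge\lambda_0/2$ of $S/H$ so close to $\lambda_0$ that these strict inequalities persist with $\lambda$ in place of $\lambda_0$. Each corresponding interval $(L_{2j-1},L_{2j})$ contains a point where $S/H=\lambda$ and $(S/H)'>0$.

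Set $s_i=n\omega_g\hat s_i/\lambda$. Then $G=S/\lambda$ along the curve, and

$$\Theta-T=h(S/\lambda)-h(H).$$

Since $h'>0$, each of these points is a root of (4) with $\Theta'>0$. There are at least $N/4\ge n\Delta/(16b)$ of them, and Proposition 1(c) gives their stability.

Finally, $\varepsilon\le1-(1-\varepsilon_0/2)/(1+\varepsilon_0/2)\le\varepsilon_0$, and $s_{\max}\le Cn$. Hence $k_0\ge1/C$. With $\bar L=10$, (5) gives

$$\gamma\le\frac{CK}{n}=\frac{C}{\kappa_*\varepsilon_0}.$$

Enlarging $C_*$ completes the proof. ∎
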